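\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\halmos}{\hfill$\Box$\medskip}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{The exact communication cost of Newton-type convergence in Nash equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Best response methods for a two-player Nash equilibrium problem let the players keep their objectives private, but their convergence is typically linear. Newton's method converges quadratically, but it needs the mixed Hessians of both players. We determine exactly how much the players must tell each other in order to converge with a given order. For all dimensions $n_1,n_2$ and every real order $\tau>1$, we find the least number $P(\tau)$ of bits exchanged per correct binary digit of the equilibrium. For $\tau\le2$ it equals $n_1+n_2+2n_1n_2(1-1/\tau)$, and a finite precision Newton method attains $P(2)$. For every $\tau$ the minimum is attained by exchanging Taylor models of the best responses, built around a prediction of the opponent's decision. The lower bound allows arbitrary messages, memory, randomization and computation. It holds for almost every small polynomial perturbation of any game with a regular equilibrium, and rests on an entropy inequality for polynomial interpolation. For analytic games we also determine, up to a constant factor and for every $r$, the number of bits needed to reach a given accuracy in $r$ iterations.
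\end{abstract}

\noindent{\bf MSC} 49M15, 65H10, 68Q11, 91A10

\section{Introduction}

In a Nash Equilibrium Problem (NEP) the data belong to different agents. We study the unconstrained two-player problem
\begin{equation}\label{nep}
\underset{x_1\in\R^{n_1}}{\text{Minimize}}\ f_1(x_1,x_2),\qquad\qquad
\underset{x_2\in\R^{n_2}}{\text{Minimize}}\ f_2(x_1,x_2),
\end{equation}
with smooth and possibly non-convex objectives, when $f_i$ is known only to player $i$.

Jacobi and Gauss-Seidel methods \cite{LB} respect this division, since each player only has to see the opponent's decision. Bueno, Haeser and Kolossoski \cite{BHK} showed that Newton's step is also a Jacobi step, taken against a prediction of that decision. After their Proposition 4.3 they point out a drawback: computing the prediction requires knowledge of the whole game. For this reason they decline to compare its speed with that of best response methods. Their remark leaves open whether the disclosure is a feature of Newton's formula or a necessary condition for fast convergence.

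Maximal orders of convergence are a classical subject; see \cite{BWW,KT,TW}. That theory counts evaluations of derivatives or of other linear functionals. In a similar spirit, Saari and Simon \cite{SS} studied which entries of the Jacobian a price adjustment process must use. These results do not cover players who know their own objectives completely and may transmit any function of them.

Communication complexity does cover such players; see \cite{HM,BR} for finite games. For the minimization of a sum of private convex functions on $\R^n$, Tsitsiklis and Luo \cite{TL} proved that accuracy $\varepsilon$ requires $\Omega(n\log(1/\varepsilon))$ bits, and further bounds are given in \cite{AK,GLP}. These concern the total number of bits and not the order of convergence. Arjevani and Shamir \cite{AS} proved that a single round may require $\Omega(n^2)$ bits. Their bounds for several rounds, like those of \cite{LRS} for saddle problems, restrict the operations of the algorithm.

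In this paper we compare all methods on one scale, the number of bits exchanged per correct binary digit of the current iterate. We prove that its least value among methods of order $\tau$ is an explicit number $P(\tau)$ (Theorems \ref{upper} and \ref{lower}). In particular,
\begin{align}
P(\tau)&=n_1+n_2+2n_1n_2\Big(1-\frac1\tau\Big)&&\text{if }\tau\le2,\label{Plow}\\
P(\tau)&=2n\sum_{0\le l<\tau}\binom{n+l-1}{l}\Big(1-\frac l\tau\Big)&&\text{if }n_1=n_2=n.\label{Pequal}
\end{align}
The term $n_1+n_2$ is the cost of writing down the solution. Any order $\tau>1$ costs, in addition, at least as much as a fraction $1-1/\tau$ of the digits of both mixed Hessians. Newton's method attains $P(2)$, so no quadratically convergent method communicates less. The lower bound applies to almost every game, in every fixed dimension.

The same argument settles the case where the accuracy $\varepsilon$ and the number $r$ of iterations are prescribed (Theorem \ref{rounds}). For analytic games with $n_1=n_2=n$, the number of bits needed is
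\[
\Theta\Big((\log(1/\varepsilon))^{1/(1-(n/(n+1))^r)}\Big),
\]
with constants independent of $r$. For $r=1$ this is the metric entropy of analytic functions \cite{KoT}. To our knowledge, neither $P(\tau)$ nor this trade-off was known.

Several ingredients have earlier sources. Increasing the precision along Newton's iteration is classical \cite{Br}, and compressed Hessian updates appear in \cite{ADA,IQR}. Our lower bound advances one round at a time, as in pointer chasing \cite{NW}. It uses interpolation nodes of the kind studied in \cite{GM}, conditionally independent copies as in \cite{ZY}, and the fact that conversation does not create conditional dependence \cite{AC}. The main new tool, Lemma \ref{interp}, can be seen as a continuous relative of the counting argument of \cite{KST}.

Section \ref{sec2} describes the model and the algorithm, and Section \ref{sec3} shows that the algorithm is well defined and computes its cost. Section \ref{sec4} contains the optimality results. Examples are given in Section \ref{sec5} and open questions in Section \ref{sec6}.

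{\bf Notation:} The opponent of player $i$ is $\neg i$. Norms are Euclidean or induced, $B(x,\delta)$ is a closed ball, $u_+=\max\{u,0\}$, and logarithms are in base $2$. For a multi-index $\gamma\in\mathbb Z_+^m$ we use the usual symbols $|\gamma|$, $\gamma!$, $y^\gamma$ and $\partial^\gamma$. Rounding a vector to $s$ digits means replacing each entry by a nearest multiple of $2^{-s}$.

\section{A Taylor-Type Algorithm for Players with Private Objectives}\label{sec2}

Let $g(x):=(\nabla_{x_1}f_1(x),\nabla_{x_2}f_2(x))$. We call $x^*$ a \emph{regular equilibrium} if $g(x^*)=0$, both matrices $\nabla^2_{x_ix_i}f_i(x^*)$ are positive definite, and $g'(x^*)$ is non-singular. Near such a point, the implicit function theorem defines local best responses $b_i(x_{\neg i})$. The map $b(x):=(b_1(x_2),b_2(x_1))$ fixes $x^*$, and $I-b'(x^*)$ is non-singular.

By a \emph{method} we mean any procedure of the following form. At iteration $k=1,2,\dots$ the players simultaneously send binary strings $m_1^k$ and $m_2^k$. We write $\Pi^k$ for the list of all messages up to iteration $k$. The string $m_i^k$ is an arbitrary measurable function of $f_i$ and $\Pi^{k-1}$. Given $\Pi^{k-1}$, its possible values form a prefix-free set, so that the receiver can tell where it ends. The iteration produces a point $x^k$, and we only require that decisions be observed: $x_i^k$ must be a measurable function of $f_{\neg i}$ and $\Pi^k$. Random seeds and data fixed in advance, such as $x^0$, are available at no cost.

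Let $c_k$ be the number of bits sent at iteration $k$, let $C_k:=c_1+\dots+c_k$, and let $L_k:=(-\log\|x^k-x^*\|)_+$ be the number of correct digits. For a run of a method we define
\[
\text{order}:=\liminf_{k\to\infty}L_k^{1/k},\qquad
\text{price}:=\limsup_{k\to\infty}\frac{C_k}{L_k},\qquad
\text{width}:=\limsup_{k\to\infty}\frac{c_k}{L_k}.
\]
The first is the usual R-order \cite{OR}. The price bounds the total communication per correct digit, at whichever late iteration the method is stopped. The width counts how many numbers, written with the current accuracy, are sent in one iteration.

To see what these quantities should be, suppose that player $i$ knows $\beta$ digits of $x^*_{\neg i}$ and wants to describe $b_i$ with $\alpha$ digits throughout the region of uncertainty. A Taylor coefficient of degree $l$ multiplies a quantity of size $2^{-l\beta}$, so only $(\alpha-l\beta)_+$ of its digits matter. This leads to the functions
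\[
\Phi_i^p(\alpha,\beta):=n_i\sum_{\gamma\in\mathbb Z_+^{n_{\neg i}},\ |\gamma|\le p}(\alpha-|\gamma|\beta)_+ .
\]
They are convex, positively homogeneous, non-decreasing in $\alpha$ and non-increasing in $\beta$. Since the players may work with different precisions, we set, for $\tau\ge1$,
\begin{equation}\label{defP}
P_p(\tau):=\inf_{a_1,a_2\ge1}\ \Phi_1^p(a_1,a_2/\tau)+\Phi_2^p(a_2,a_1/\tau),\qquad P:=P_\infty .
\end{equation}

\begin{lemma}\label{lemP}
The infimum in \eqref{defP} is attained at a pair with $\min_ia_i=1$ and $\max_ia_i\le\tau$. The function $P$ is continuous and satisfies \eqref{Plow} and \eqref{Pequal}. Moreover, $P_p(\tau)=P(\tau)$ if $p\ge\tau^2$, and also if $p\ge1$ and $\tau\le2$.
\end{lemma}
{\bf Proof:} By homogeneity we may assume that $\min_ia_i=1$, say $a_2=1$. For $a_1\ge\tau$ the second term in \eqref{defP} equals $n_2$ and the first is non-decreasing in $a_1$. Hence it suffices to minimize over $[1,\tau]^2$, where the summands with $|\gamma|\ge\tau^2$ vanish. This gives attainment and the case $p\ge\tau^2$. It also gives continuity, since for $\tau\le\bar\tau$ we may minimize over the fixed square $[1,\bar\tau]^2$.

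Keeping the summands with $|\gamma|\le1$ and dropping positive parts bounds the objective below by $n_1a_1+n_2a_2+n_1n_2(a_1+a_2)(1-1/\tau)$. For $\tau\le2$ and $p\ge1$ this is an equality at $(1,1)$, which proves \eqref{Plow} for each $P_p$. If $n_1=n_2$, the objective is convex, symmetric and homogeneous, so $(1,1)$ is optimal and \eqref{Pequal} follows.
\halmos

Digits that the receiver already knows need not be sent again. A number rounded to $s$ digits is \emph{sent relative to} a reference known to both players as follows: the reference is rounded to $s$ digits, and the difference, multiplied by $2^s$, is sent in Elias' prefix-free code for the integers \cite{El}. If the number is within $O(2^{-s'})$ of the reference and $0\le s'\le s$, this takes at most
\begin{equation}\label{elias}
s-s'+O(\log(2+s))\quad\text{bits.}
\end{equation}
In the algorithm below, player $i$ evaluates $b_i(y)$ as the stationary point of their own problem, with $x_{\neg i}=y$, that is closest to $x_i^0$. Ties in minimizations are broken by a fixed rule.

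\medskip\hrule\smallskip
\noindent{\bf Algorithm 1} Taylor-type method of order $\tau$
\smallskip\hrule
\begin{description}
\item[Step 0.] Given $\tau>1$, $x^0$ and $t_0>0$, take a minimizer of \eqref{defP} for $p=\infty$ as in Lemma \ref{lemP}, and name the players so that $a_2=1\le a_1\le\tau$. Let $p:=\lceil\tau^2\rceil$, $t_k:=\tau^kt_0$ and $\omega_{i,\gamma}:=(a_i-|\gamma|a_{\neg i}/\tau)_+$. Set $k:=1$, $w^1:=x^0$, and go to Step 2.
\item[Step 1.] Player 2 minimizes $\|z-(Q_1^{k-1}(z_2),b_2(z_1))\|$ over $z\in B(x^{k-1},2^{-t_{k-1}})$ and rounds $z_2$ to $a_1t_{k-1}$ digits, obtaining $v^k$. Set $w^k:=(Q_1^{k-1}(v^k),x_2^{k-1})$.
\item[Step 2.] For $|\gamma|\le p$, player $i$ rounds $\partial^\gamma b_i(w^k_{\neg i})/\gamma!$ to $\omega_{i,\gamma}t_k+\sqrt{t_k}$ digits, obtaining $q^k_{i,\gamma}$. Set $Q_i^k(y):=\sum_{|\gamma|\le p}q^k_{i,\gamma}(y-w^k_{\neg i})^\gamma$.
\item[Step 3.] If $k=1$, each player sends their coefficients relative to $0$. Otherwise, player 2 sends $v^k$ relative to $x_2^{k-1}$ and $q^k_{2,0}$ relative to $v^k$, and every other $q^k_{i,\gamma}$ is sent by player $i$ relative to $\partial^\gamma Q_i^{k-1}(w^k_{\neg i})/\gamma!$.
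\item[Step 4.] Let $x^k$ minimize $\|z-(Q_1^k(z_2),Q_2^k(z_1))\|$ over $z\in B(x^{k-1},2^{-t_{k-1}})$. Set $k:=k+1$ and go to Step 1.
\end{description}
\hrule\medskip

The point $w_1^k$ is player 2's prediction of the opponent's next decision. Player 1 needs only $w_2^k=x_2^{k-1}$ in order to compose a message, so the two messages can be sent simultaneously. Afterwards both players know $Q_1^k$, $Q_2^k$ and $x^k$.

\section{Well Definiteness and Cost of the Algorithm}\label{sec3}

\begin{proposition}\label{well}
Suppose that $f_1,f_2$ are of class $C^{p+2}$ near a regular equilibrium $x^*$. There are $\bar t$ and $\rho$ such that, if $t_0\ge\bar t$ and $\|x^0-x^*\|\le2^{-a_1t_0}$, then Algorithm 1 is well defined and, for all $k\ge1$,
\begin{equation}\label{induct}
\|x^{k-1}-x^*\|\le2^{-t_{k-1}},\qquad \|w_j^k-x_j^*\|\le\rho\,2^{-a_jt_{k-1}}\quad(j=1,2).
\end{equation}
\end{proposition}
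{\bf Proof:} Put $\mu:=\max\{1,\|(I-b'(x^*))^{-1}\|\}$ and $\rho:=(2+\|b'(x^*)\|)(1+\sqrt{n_2})$. We argue by induction. The case $k=1$ is clear, so assume \eqref{induct} for some $k$.

We first estimate the error of the models. Let $\delta:=2^{-a_{\neg i}t_k/\tau}$ and $\|y-w^k_{\neg i}\|\le2\rho\delta$. For $|\gamma|\le p$, Taylor's formula bounds $\|\partial^\gamma(Q_i^k-b_i)(y)\|$ by a constant times
\[
\delta^{p+1-|\gamma|}+\sum_{|\gamma|\le|\gamma'|\le p}2^{-\omega_{i,\gamma'}t_k-\sqrt{t_k}}\,\delta^{|\gamma'|-|\gamma|}.
\]
We have $\omega_{i,\gamma'}+(|\gamma'|-|\gamma|)a_{\neg i}/\tau\ge\omega_{i,\gamma}$, and $\omega_{i,\gamma'}=0$ when $|\gamma'|=p$. Also $\delta\le2^{-\sqrt{t_k}}$ if $\bar t\ge\tau^2$. Hence, with $K$ independent of $k$ and $t_0$,
\begin{equation}\label{model}
\|\partial^\gamma(Q_i^k-b_i)(y)\|\le K\,2^{-\omega_{i,\gamma}t_k-\sqrt{t_k}} .
\end{equation}
For large $\bar t$, the choice $\gamma=0$, $y=x^*_{\neg i}$ gives
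\begin{equation}\label{atsol}
\|Q_i^k(x^*_{\neg i})-x_i^*\|\le2^{-a_it_k}/(8\mu).
\end{equation}

Now let $S$ be either $z\mapsto(Q_1^k(z_2),Q_2^k(z_1))$ or $z\mapsto(Q_1^k(z_2),b_2(z_1))$. Every coefficient has at least $\sqrt{t_0}$ digits, and the centers are within $\rho2^{-t_0}$ of the solution. Therefore $\|S'-b'(x^*)\|\le1/(2\mu)$ on $B(x^*,\rho2^{-t_0})$ if $\bar t$ is large, independently of $k$. On this ball,
\[
\|z-x^*\|\le2\mu\,\|(z-S(z))-(x^*-S(x^*))\|.
\]
So a minimizer $z$ of $\|z-S(z)\|$ over a smaller ball containing $x^*$ satisfies $\|z-x^*\|\le4\mu\|S(x^*)-x^*\|$.

By \eqref{atsol}, the first choice of $S$ yields $\|x^k-x^*\|\le2^{-t_k}$. The second then yields $\|z-x^*\|\le2^{-a_1t_k}$ in Step 1 of the next iteration, and therefore
\begin{equation}\label{v}
\|v^{k+1}-x_2^*\|\le(1+\sqrt{n_2})\,2^{-a_1t_k}.
\end{equation}
Since $Q_1^k$ is $(1+\|b'(x^*)\|)$-Lipschitz on $B(x_2^*,\rho2^{-t_0})$, \eqref{atsol} and \eqref{v} give $\|w_1^{k+1}-x_1^*\|\le\rho2^{-a_1t_k}$. This is \eqref{induct} for $k+1$.
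\halmos

\begin{theorem}\label{upper}
Under the hypotheses of Proposition \ref{well}, Algorithm 1 has order at least $\tau$, price at most $P(\tau)$ and width at most $(1-1/\tau)P(\tau)$.
\end{theorem}
{\bf Proof:} Since $L_k\ge t_k$, the order is at least $\tau$. Let $k\ge2$. By \eqref{induct}, estimate \eqref{model} for $Q_i^{k-1}$ applies at $y=w^k_{\neg i}$. Thus, for $(i,\gamma)\ne(2,0)$, the coefficient $q^k_{i,\gamma}$ is within $O(2^{-\omega_{i,\gamma}t_{k-1}})$ of its reference. By \eqref{elias} it costs at most $n_i\omega_{i,\gamma}(t_k-t_{k-1})+O(\sqrt{t_k})$ bits.

By \eqref{induct} and \eqref{v}, the vector $v^k$ is within $O(2^{-t_{k-1}})$ of $x_2^{k-1}$, and $q^k_{2,0}$ is within $O(2^{-a_1t_{k-1}})$ of $v^k$. As $t_{k-1}\le a_1t_{k-1}\le t_k$, the two together cost at most $n_2(t_k-t_{k-1})+O(\sqrt{t_k})$ bits. Since $\omega_{2,0}=1$ and $\sum_{i,\gamma}n_i\omega_{i,\gamma}=P(\tau)$, we obtain
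\[
c_k\le P(\tau)(t_k-t_{k-1})+O(\sqrt{t_k}).
\]
This bounds the width, and summing over $k$ bounds the price.
\halmos

For $\tau=2$ the same cost is achieved by the classical Newton iteration for $g(x)=0$, with no evaluation of best responses.

\begin{proposition}\label{newton}
Suppose that the Hessians are Lipschitz near a regular equilibrium. Started close enough to it, Newton's method can be implemented with order at least $2$, price at most $P(2)=n_1n_2+n_1+n_2$ and width at most $P(2)/2$.
\end{proposition}
{\bf Proof:} The Newton step $d$ at $x^{k-1}$ solves $d_i+E_id_{\neg i}=-u_i$ for $i=1,2$, where
\[
u_i:=(\nabla^2_{x_ix_i}f_i)^{-1}\nabla_{x_i}f_i,\qquad E_i:=(\nabla^2_{x_ix_i}f_i)^{-1}\nabla^2_{x_ix_{\neg i}}f_i
\]
are evaluated at $x^{k-1}$ by player $i$. Let $t_k:=2t_{k-1}-\sqrt{t_{k-1}}$ with $t_0$ large, and suppose that $\|x^{k-1}-x^*\|\le2^{-t_{k-1}}$. Round $u_i$ to $2t_{k-1}$ digits and $E_i$ to $t_{k-1}$ digits. This changes $d$ by $O(2^{-2t_{k-1}})$, so $\|x^k-x^*\|=O(2^{-2t_{k-1}})$, which is at most $2^{-t_k}$.

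Send $u_i=O(2^{-t_{k-1}})$ relative to $0$. Send $E_i$ relative to its previous rounded value, from which it differs by $O(2^{-t_{k-2}})$. Then
\[
c_k\le(n_1+n_2)t_{k-1}+2n_1n_2(t_{k-1}-t_{k-2})+O(\log t_k).
\]
As $t_k/t_{k-1}\to2$, the right-hand side is $(P(2)/2+o(1))t_k$, and the claims follow.
\halmos

\section{Optimality Analysis}\label{sec4}

We now show that no method does better. We write $h$ for differential entropy, $H$ for discrete entropy and $I(\cdot\,;\cdot)$ for mutual information. We use the chain rule, the fact that conditioning does not increase entropy, and the formula $h(\varphi(Z))=h(Z)+\E\log|\det\varphi'(Z)|$ for a diffeomorphism $\varphi$; see \cite{CT} for background. All random vectors below are bounded. Hence their entropies are never $+\infty$ and, by subadditivity, subvectors of a vector with finite entropy have finite entropy.

Fix $\theta\in(0,1)$ and let $\kappa:=\log(2/(1-\theta))$.

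\begin{lemma}\label{gibbs}
If $Z$ has a density supported on $B(0,1)\subset\R^m$, then $h(Z)\le m(\theta\,\E\log\|Z\|+\kappa)$.
\end{lemma}
{\bf Proof:} The integral of $\|z\|^{-\theta m}$ over the ball is at most $2^m/(1-\theta)\le2^{m\kappa}$. Let $\psi$ be the probability density proportional to this function, and apply Gibbs' inequality $h(Z)\le-\E\log\psi(Z)$.
\halmos

The next lemma turns the count of digits in Section \ref{sec2} into a lower bound. It allows any dependence between the polynomial and the point. This is essential, because the equilibrium depends on both objectives.

\begin{lemma}\label{interp}
Let $G\colon\R^m\to\R^d$ be a random polynomial map of degree at most $p$, identified with its coefficients, and let $Y$ be a random point of $B(0,1/2)\subset\R^m$. Suppose that $(G,Y)$ is bounded and has finite entropy, and define $\alpha,\beta$ by
\[
h(Y\mid G)=-m\beta,\qquad h(G(Y),Y)=-d\alpha-m\beta .
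\]
For $0\le q\le p$, let $G^-$ be the coefficients of degree at most $q$ and $G^+$ the others. Then
\[
-h(G^-\mid G^+)\ \ge\ d\sum_{|\gamma|\le q}\Big(\alpha-|\gamma|\,\frac{\beta+\kappa}{\theta}\Big).
\]
\end{lemma}
{\bf Proof:} We recover $G^-$ by interpolation at random copies of $Y$. Let $\Gamma:=\{\gamma\in\mathbb Z_+^m:|\gamma|\le q\}$ and $N:=|\Gamma|$. The prefixes $(\gamma_1,\dots,\gamma_j)$ of elements of $\Gamma$ form a tree, with $N_j\le N$ vertices at level $j$. We attach a real label to each vertex, one level at a time. Given $G$ and the earlier levels, the labels at level $j$ are independent, and $T_{\gamma_1\dots\gamma_j}$ has the law of $Y_j$ conditioned on $G$ and on
\[
Y_{<j}=(T_{\gamma_1},\dots,T_{\gamma_1\dots\gamma_{j-1}}).
\]
Let $T$ be the vector of all labels, and let $\xi_\gamma:=(T_{\gamma_1},T_{\gamma_1\gamma_2},\dots,T_{\gamma})$. Each pair $(G,\xi_\gamma)$ has the law of $(G,Y)$. By the chain rule,
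\[
h(T\mid G)=\sum_jN_j\,h(Y_j\mid G,Y_{<j}),\qquad h(T)\le\sum_jN_j\,h(Y_j\mid Y_{<j}).
\]
Thus $(G,T)$ has finite entropy, and
\begin{equation}\label{IGT}
I(G;T)\le\sum_jN_j\,I(G;Y_j\mid Y_{<j})\le N\,I(G;Y).
\end{equation}

Let $V$ be the $N\times N$ matrix of the monomials of degree at most $q$ evaluated at the nodes $\xi_\gamma$. To find its determinant, consider
\[
\pi_\gamma(y):=\prod_{j=1}^m\ \prod_{0\le s<\gamma_j}\big(y_j-T_{\gamma_1\dots\gamma_{j-1}s}\big),\qquad\gamma\in\Gamma .
\]
This polynomial is $y^\gamma$ plus terms of lower degree, so passing from the monomials to the $\pi_\gamma$ does not change the determinant. If $\gamma'$ precedes $\gamma$ lexicographically and they first differ in position $j$, then the factor with $s=\gamma'_j$ vanishes at $\xi_{\gamma'}$. The new matrix is therefore triangular, and $|\det V|=\prod_\gamma|\pi_\gamma(\xi_\gamma)|$.

For each $j$, the number $\pi_\gamma(\xi_\gamma)$ has $\gamma_j$ factors that are differences of two sibling labels at level $j$. Such a difference $Z$ satisfies $|Z|\le1$. Conditioning on $G$, on the ancestors and on one of the siblings gives $h(Z)\ge h(Y_j\mid G,Y_{<j})$. By Lemma \ref{gibbs}, $\theta\,\E\log|Z|\ge h(Y_j\mid G,Y_{<j})-\kappa$. By symmetry, $\sum_\gamma\gamma_j=\frac1m\sum_\gamma|\gamma|$ for every $j$, so the chain rule yields
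\begin{equation}\label{det}
0\ \ge\ \E\log|\det V|\ \ge\ -\frac{\beta+\kappa}{\theta}\sum_{\gamma\in\Gamma}|\gamma| .
\end{equation}

Finally, let $W:=(G(\xi_\gamma))_{\gamma\in\Gamma}$. Given $T$ and $G^+$, this is an affine function of $G^-$ whose determinant has absolute value $|\det V|^d$. Hence
\[
h(G^-\mid T,G^+)+d\,\E\log|\det V|=h(W\mid T,G^+)\le N\,h(G(Y)\mid Y).
\]
Also $h(G^-\mid G^+)\le h(G^-\mid T,G^+)+I(G;T)$. Together with \eqref{IGT}, this gives
\[
h(G^-\mid G^+)\le N\big[h(G(Y)\mid Y)+I(G;Y)\big]-d\,\E\log|\det V| .
\]
The bracket equals $h(G(Y),Y)-h(Y\mid G)=-d\alpha$, and \eqref{det} completes the proof.
\halmos

Let us describe the games to which the lemma will be applied. Fix any game $f=(f_1,f_2)$ of class $C^2$ with a regular equilibrium, which we place at the origin. For polynomial maps $G_i\colon\R^{n_{\neg i}}\to\R^{n_i}$ define
\[
f_i^G(x):=f_i(x)-x_i^TG_i(x_{\neg i}),\qquad G(x):=(G_1(x_2),G_2(x_1)).
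\]
Let $\mathcal G_i^p$ be the box of maps $G_i$ of degree at most $p$ whose scalar coefficients of degree $l$ lie in $[-\eta^{l+1},\eta^{l+1}]$, and let $\mathcal G^p:=\mathcal G_1^p\times\mathcal G_2^p$.

Choose a ball $\Omega\subset B(0,1/2)$ centered at the origin, on which both $\nabla^2_{x_ix_i}f_i$ are positive definite and $\|g'(0)^{-1}g'-I\|\le1/4$. As $\eta\to0$, the maps in $\mathcal G^p$ tend to zero in $C^1(\Omega)$, uniformly in $p$. We fix $\eta\in(0,1)$ so small that, for all $p$ and all $G\in\mathcal G^p$, the map $x\mapsto x-g'(0)^{-1}(g(x)-G(x))$ is a $\frac12$-contraction of $\Omega$ into its interior. Then $f^G$ has a unique stationary point $x^G$ in $\Omega$, and it is a regular equilibrium. Moreover, $|\det(g'-G')|$ and $\det\nabla^2_{x_ix_i}f_i$ are bounded above and away from zero on $\Omega$, uniformly in $p$ and $G$. For a run on $f^G$, the digits $L_k$ refer to $x^G$. The method may depend on $f$ and $p$.

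\begin{proposition}\label{master}
Let $\sigma\in(0,1]$. There is a constant $K$, depending only on $f,\Omega,\eta,\theta$ and $\sigma$, with the following property. Take a deterministic method, an integer $p\ge1$, and a set $\mathcal S\subset\mathcal G^p$ of relative volume $\sigma$ on which each $C_k$ is bounded. Let $G$ be uniform on $\mathcal S$. Then there are numbers $\ell_i^k\ge1$, with $\ell_i^0\le K$, such that for all $k\ge1$
\begin{gather}
\ell_i^k\ge\theta\,\E L_k\qquad(i=1,2),\label{m1}\\
\E C_k+\log\frac1\sigma\ \ge\ \sum_{i=1}^2\Phi_i^p\big(\ell_i^k-K,\ \ell_{\neg i}^{k-1}/\theta\big).\label{m2}
\end{gather}
\end{proposition}
{\bf Proof:} In this proof $O(1)$ depends only on the quantities allowed for $K$. Let $X:=x^G$. We measure what the opponent knows about $X_i$ after iteration $k$ by
\[
s_i^k:=-\frac1{n_i}\,h(X_i\mid G_{\neg i},\Pi^k).
\]
Since $X_i$ lies in a unit cube, $s_i^k\ge0$.

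\emph{Changes of variables.} Let $R_i$ be the non-constant part of $G_i$. Stationarity means that $G_i(0)=\nabla_{x_i}f_i(X)-R_i(X_{\neg i})$. Consider the maps
\[
G\mapsto(X,R_1,R_2),\qquad (X,R_i)\mapsto(G_i,X_{\neg i}),\qquad X\mapsto(\nabla_{x_i}f_i(X),X_{\neg i}).
\]
The first is injective by this identity, and the other two because $f_i$ is strictly convex in $x_i$ on $\Omega$. Up to sign, the Jacobian determinant of the first is $\det(g'-G')^{-1}$, and that of the others is $\det\nabla^2_{x_ix_i}f_i$. So, for any function $\Sigma$ of $G$ with finitely many values,
\begin{equation}\label{changes}
\begin{aligned}
h(X,R_1,R_2\mid\Sigma)&=h(G\mid\Sigma)+O(1),\\
h(G_i,X_{\neg i}\mid\Sigma)&=h(X,R_i\mid\Sigma)+O(1),\\
h(G_i(X_{\neg i}),X_{\neg i}\mid\Sigma)&=h(X\mid\Sigma)+O(1).
\end{aligned}
\end{equation}
Given $\Sigma$, all these vectors have bounded densities, so their entropies are finite. Taking $\Sigma$ constant, we get
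\[
h(X_i\mid G_{\neg i})\ge h(G)-h(R_i)-h(G_{\neg i})-O(1)\ge\log\sigma+n_i\log(2\eta)-O(1).
\]
Hence $s_i^0=O(1)$.

\emph{Accuracy.} Let $Z$ be $X_i$ minus the projection of $x_i^k$ onto $B(0,1/2)$. Then $\|Z\|\le2^{-L_k}$. Since decisions are observed, $h(Z)\ge h(X_i\mid G_{\neg i},\Pi^k)$. Lemma \ref{gibbs} gives
\begin{equation}\label{acc}
s_i^k\ge\theta\,\E L_k-\kappa .
\end{equation}

\emph{One message.} Fix $k$ and let $\Sigma:=(\Pi^{k-1},m_1^k)$. Neither player learns anything from their own message, so
\begin{equation}\label{own}
h(X_2\mid G_1,\Sigma)=-n_2s_2^{k-1},\qquad h(X_1\mid G_2,\Sigma)=-n_1s_1^k .
\end{equation}
If a message $m$ is a function of $G_1$ and of the earlier messages $\Sigma'$, then
\[
I(G_1;G_2\mid\Sigma',m)\le I(G_1,m;G_2\mid\Sigma')=I(G_1;G_2\mid\Sigma'),
\]
and likewise for player 2. Consequently $I(G_1;G_2\mid\Sigma)\le I(G_1;G_2)\le\log(1/\sigma)$. Next, the inequality $I(R_1;R_2\mid X,\Sigma)\ge0$ can be written as
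\[
h(X\mid\Sigma)\le h(X,R_1\mid\Sigma)+h(X,R_2\mid\Sigma)-h(X,R_1,R_2\mid\Sigma).
\]
By \eqref{changes} and \eqref{own}, it follows that
\begin{align*}
h(G_1(X_2),X_2\mid\Sigma)&\le h(X_2\mid G_1,\Sigma)+h(X_1\mid G_2,\Sigma)+I(G_1;G_2\mid\Sigma)+O(1)\\
&\le-n_1s_1^k-n_2s_2^{k-1}+O(1).
\end{align*}

Apply Lemma \ref{interp} to $(G_1,X_2)$, conditionally on each value of $\Sigma$, and take the average. The average of $\beta$ is $s_2^{k-1}$, and that of $\alpha$ is at least $s_1^k-O(1)$. Now $h(G_1\mid\Pi^k)\le h(G_1^-\mid G_1^+,\Sigma)+h(G_1^+)$. The last term is at most the logarithm of the volume of the box of $G_1^+$, while for the box of $G_1^-$ this logarithm is at least $n_1\sum_{|\gamma|\le q}(|\gamma|+1)\log\eta$. Thus, for a large enough $K_1=O(1)$ and every $q\le p$,
\[
\log\operatorname{vol}\mathcal G_1^p-h(G_1\mid\Pi^k)\ \ge\ n_1\sum_{|\gamma|\le q}\Big(s_1^k-K_1-|\gamma|\,\frac{s_2^{k-1}+K_1}{\theta}\Big).
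\]
The same holds with the players exchanged, and we may assume that $K_1\ge\max\{1,\kappa,s_1^0,s_2^0\}$.

\emph{Conclusion.} Put $\ell_i^k:=s_i^k+K_1$ and $K:=2K_1$. Then \eqref{m1} follows from \eqref{acc}. In the last display the left-hand side is non-negative and the summands decrease with $|\gamma|$. Choosing $q$ so as to keep exactly the positive ones, we obtain
\[
\log\operatorname{vol}\mathcal G_i^p-h(G_i\mid\Pi^k)\ge\Phi_i^p(\ell_i^k-K,\ell_{\neg i}^{k-1}/\theta).
\]
The sum over $i$ of the left-hand sides is at most
\[
\log\operatorname{vol}\mathcal G^p-h(G\mid\Pi^k)=\log(1/\sigma)+H(\Pi^k).
\]
Since the messages are prefix-free, $H(\Pi^k)\le\E C_k$, which proves \eqref{m2}.
\halmos

We can now prove the main result.

\begin{theorem}\label{lower}
Let $f$ be any $C^2$ game with a regular equilibrium at the origin. Let $\tau>1$ and let $p\ge\tau^2$ be an integer; if $\tau\le2$, any $p\ge1$ is allowed. For every method and Lebesgue almost every $G\in\mathcal G^p$, the following holds with probability one. If the run on $f^G$ converges to $x^G$ with order at least $\tau$, then
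\[
\text{\rm price}\ \ge\ P(\tau)\qquad\text{and}\qquad\text{\rm width}\ \ge\ (1-1/\tau)P(\tau).
\]
\end{theorem}
{\bf Proof:} By Fubini's theorem we may fix the random seeds. Suppose that the claim is false. Then there are $M_0<P(\tau)$ and a set of positive volume on which the order is at least $\tau$ and one of two alternatives holds throughout: the price is at most $M_0$, or the width is at most $(1-1/\tau)M_0$. Fix $M\in(M_0,P(\tau))$. By the continuity of $P$, we can choose $\lambda\in(1,\tau)$ and $\theta\in(0,1)$ such that
\[
\theta\lambda>1,\qquad\theta P(\theta\lambda)>M,\qquad(1-1/\lambda)M>(1-1/\tau)M_0 .
\]
Passing to a subset of positive volume, we find $k_0$ such that, for all $k\ge k_0$, we have $L_k\ge\lambda^k$ and, according to the alternative, $C_k\le ML_k$ or $c_k\le(1-1/\lambda)ML_k$. Each $C_k$ is finite. Removing sets of small and summable volumes, we are left with a set $\mathcal S$ of positive volume on which each $C_k$ is bounded.

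Apply Proposition \ref{master} and let $A_i:=\sum_{k=1}^m\lambda^{-k}\ell_i^k$. By \eqref{m1}, $A:=\min_iA_i$ tends to infinity with $m$. Below, $O(1)$ is independent of $m$. Note that
\[
\sum_{k=1}^m\lambda^{-k}C_k\le\frac1{1-1/\lambda}\sum_{k=1}^m\lambda^{-k}c_k .
\]
Hence, under either alternative,
\begin{equation}\label{above}
\sum_{k=1}^m\lambda^{-k}\E C_k\le M\sum_{k=1}^m\lambda^{-k}\E L_k+O(1)\le\frac M\theta A+O(1).
\end{equation}

On the other hand, multiply \eqref{m2} by $\lambda^{-k}$ and sum over $k$. The functions $\Phi_i^p$ are sublinear, Lipschitz, and non-increasing in the second argument, and $\sum_{k=1}^m\lambda^{-k}\ell_i^{k-1}\le(A_i+\ell_i^0)/\lambda$. Therefore
\begin{equation}\label{below}
\sum_{k=1}^m\lambda^{-k}\E C_k\ge\sum_{i=1}^2\Phi_i^p\Big(A_i,\frac{A_{\neg i}}{\theta\lambda}\Big)-O(1)\ge P_p(\theta\lambda)A-O(1).
\end{equation}
By Lemma \ref{lemP}, $P_p(\theta\lambda)=P(\theta\lambda)>M/\theta$. So \eqref{above} and \eqref{below} are incompatible for large $m$.
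\halmos

Theorems \ref{upper} and \ref{lower} match exactly. Indeed, for smooth $f$ the threshold $\bar t$ in Proposition \ref{well} can be taken uniform for $G$ near $0$. Thus Algorithm 1, with one choice of $x^0$ and $t_0$, attains both bounds for almost every $G$ in an open set.

The price is a guarantee for all late iterations at once. When the final accuracy is known in advance, it is better to spend more in the early iterations, and we now determine the optimal trade-off. Let $\mathcal A$ be the class of games whose best responses are unique and satisfy, on $B(0,1)$,
\[
\|b(0)\|\le\tfrac1{16},\qquad\|b'\|\le\tfrac12,\qquad\|b^{(l)}\|\le l!\quad(l\ge2).
\]
Such a game has exactly one equilibrium $x^*$ in the ball, and $\|x^*\|\le1/8$. Let $C(r,\varepsilon)$ be the least $C$ for which some method, on every game in $\mathcal A$, always has $C_r\le C$ and achieves $\|x^r-x^*\|\le\varepsilon$ with probability at least $1/2$. Put
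\[
\nu_i:=\frac{n_i}{n_i+1},\qquad\nu:=\max_i\nu_i,\qquad\vartheta_r:=\nu^{\lceil r/2\rceil}\big(\min_i\nu_i\big)^{\lfloor r/2\rfloor}.
\]

\begin{theorem}\label{rounds}
There are $K,\varepsilon_0>0$, depending only on $n_1$ and $n_2$, such that for all $r\ge1$ and $0<\varepsilon\le\varepsilon_0$,
\[
K^{-1}\Big(\log\frac1\varepsilon\Big)^{1/(1-\vartheta_r)}\le C(r,\varepsilon)\le K\Big(\log\frac1\varepsilon\Big)^{1/(1-\vartheta_r)} .
\]
The upper bound is attained by a deterministic method.
\end{theorem}
{\bf Proof:} All constants in this proof depend only on $n_1,n_2$. Note that $1/(1-\vartheta_r)\le1/(1-\nu)$.

\emph{Lower bound.} Take $f_i(x)=\frac12\|x_i\|^2$, so that the best responses of $f^G$ are the maps $G_i$. On the unit ball, the $l$-th derivative of a monomial of degree $j$ has norm at most $2^jl!$, and there are at most $(n_1+n_2)^j$ such monomials. Hence, for small $\eta$, we have $f^G\in\mathcal A$ for all $p$ and all $G\in\mathcal G^p$.

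Let $C:=\max\{1,C(r,\varepsilon)\}$ and $p\ge C$. Fix the seeds of an optimal method so that it succeeds on at least half of $\mathcal G^p$, and let it be silent after iteration $r$. Proposition \ref{master}, with $\sigma=1$ and $\theta=1/2$, gives
\[
\ell_i^r\ge\tfrac14\log(1/\varepsilon),\qquad\Phi_i^p(\ell_i^k-K,2\ell_{\neg i}^{k-1})\le C .
\]
The summand $\gamma=0$ shows that $\ell_i^k-K\le C\le p$, so the truncation at degree $p$ has no effect. Comparison with an integral gives
\[
\Phi_i^\infty(\alpha,\beta)\ge\frac{\alpha_+^{m+1}}{(m+1)!\,\beta^m},\qquad m:=n_{\neg i}.
\]
Since $C\ge1$ and $\ell_{\neg i}^{k-1}\ge1$, we deduce that
\[
\log(\ell_i^k/C)\le\nu_{\neg i}\log(\ell_{\neg i}^{k-1}/C)+O(1).
\]
Iterate this from $k=r$ down to $k=1$, starting with an index $i$ for which $\nu_{\neg i}=\nu$. The error terms are dominated by a geometric series, so $\ell_i^r=O(C^{1-\vartheta_r})$. This proves the lower bound for small $\varepsilon$.

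\emph{Upper bound.} An \emph{$\ell$-model} of $b_i$ consists of a ball $B_i\subset B(0,1/2)$ containing $x^*_{\neg i}$ and a continuous map $Q_i$ with $\|Q_i-b_i\|\le2^{-\ell-3}$ on $B_i$. Given $\ell$-models of both best responses, minimize $\|z-(Q_1(z_2),Q_2(z_1))\|$ over $B_2\times B_1$. Comparing with $x^*$, we see that the minimizer satisfies
\[
\|z-x^*\|\le2\|z-b(z)\|\le4\sqrt2\cdot2^{-\ell-3}\le2^{-\ell}.
\]
Each player has an exact model of their own best response. So a player who receives an $\ell$-model can locate $x^*$ within $2^{-\ell}$.

Suppose that player $i$ can locate $x^*$ within $2^{-\ell}$, and let $\ell'\ge\ell\ge3$ and $m:=n_{\neg i}$. With $O(\ell)$ bits the player specifies a ball $B_i$ of radius $\frac322^{-\ell}\le2^{-\ell/2}$ that contains $x^*_{\neg i}$; it lies in $B(0,1/2)$. The Taylor polynomial of degree $q:=\lceil2(\ell'+4)/\ell\rceil$ at its center has error at most $2^{-\ell'-4}$ on $B_i$. It has $O((\ell'/\ell)^m)$ coefficients, each bounded by $m^q$. Rounding them to $O(\ell')$ digits produces an $\ell'$-model that can be sent in
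\begin{equation}\label{onemodel}
O\big(\ell'(\ell'/\ell)^m\big)\quad\text{bits.}
\end{equation}

Let $D\ge3$, $D_k:=2^{k-r}D$ and $\ell^0:=3$, and let the players speak alternately. While $D_k<3$, nothing is sent and $\ell^k:=3$. Afterwards, the speaker $i$ of iteration $k$ sends an $\ell^k$-model, where
\[
\ell^k:=D_k^{1-\nu_{\neg i}}(\ell^{k-1})^{\nu_{\neg i}} .
\]
By induction $\ell^{k-1}\le\ell^k\le D_k$ in these iterations. By \eqref{onemodel} the model costs $O(D_k)$ bits, so the total is $O(D)$. For all $k$,
\[
0\le\log(D/\ell^k)\le(r-k)+\nu_{\neg i}\log(D/\ell^{k-1}).
\]
Hence $\log(D/\ell^r)\le\sum_{j\ge0}j\nu^j+\vartheta_r\log D$, that is, $\ell^r\ge cD^{1-\vartheta_r}$ with $c>0$.

Run two such conversations in parallel, one started by each player. At iteration $r$ both players send a model, and the two models determine a point $x^r$ with $L_r\ge cD^{1-\vartheta_r}$. It remains to choose $D$ so that this equals $\log(1/\varepsilon)$.
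\halmos

Theorem \ref{rounds} shows that $O(\log(1/\varepsilon))$ bits suffice exactly when $\vartheta_r\log\log(1/\varepsilon)=O(1)$. The least number of iterations with this property is
\[
\frac{2\log\log\log(1/\varepsilon)}{\log\big((1+1/n_1)(1+1/n_2)\big)}+O(1),
\]
whereas a method whose number of correct digits doubles at each step takes about $\log\log(1/\varepsilon)$ iterations.

\section{Illustrative Examples}\label{sec5}

Our first example returns to the comparison raised in \cite{BHK}.

\begin{example}
Let $n_1=n_2=n$. Suppose that in each iteration each player shows the opponent only one vector in $\R^n$, with at most $sL_k$ bits per entry for a fixed $s$. This covers best response methods in such a working precision, with any relaxation and any prediction learned from past play. The width is at most $2sn$. If $n>4s$, then $\tau:=(1-\sqrt{s/n})^{-1}$ is less than $2$, and \eqref{Plow} gives $(1-1/\tau)P(\tau)>2sn$. By Theorem \ref{lower}, for almost every $G\in\mathcal G^1$ the order is smaller than
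\[
\big(1-\sqrt{s/n}\big)^{-1}.
\]
Since $p=1$, this applies already to quadratic games.
\end{example}

\begin{example}
For $n_1=n_2=n$ and integer $\tau$, formula \eqref{Pequal} becomes $P(\tau)=\frac{2n}{n+1}\binom{n+\tau}{\tau}$. Some values are listed below.
\begin{center}\rm
\begin{tabular}{|r|r|r|r|r|}\hline
$n$&$P(1)$&$P(2)$&$P(3)$&$P(4)$\\\hline
1&2&3&4&5\\
2&4&8&40/3&20\\
10&20&120&520&1820\\
100&200&10200&350200&9105200\\\hline
\end{tabular}
\end{center}
For fixed real $\tau$, $P(\tau)$ grows like $n^{\lceil\tau\rceil}$. In high dimension, every fixed order in $(1,2)$ therefore costs as much as Newton's method up to a constant factor, and every fixed order above $2$ costs at least of the order of $n^3$.
\end{example}

\begin{example}
The prediction in Step 1 matters when the dimensions are unbalanced. Let $n_1=n$, $n_2=1$ and $\tau=3$. Expanding both best responses around the current iterate corresponds to $(a_1,a_2)=(1,1)$ in \eqref{defP}, with value $(n^2+17n+6)/6$. The pair $(3/2,1)$ has value $25n/6+(1+n/2)$. Thus $P(3)\le14n/3+1$, and the prediction reduces the price from quadratic to linear in $n$.
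\end{example}

\section{Final remarks}\label{sec6}

The information demanded by the Newtonian prediction of \cite{BHK} cannot be avoided. For almost every game, a quadratically convergent method exchanges at least as many bits per correct digit as the implementation of Newton's method in Proposition \ref{newton}. For every order, truncated Taylor models of the best responses are optimal messages.

Our results are local, and they do not count the computations of each player. They do not address descent conditions or globalization. A global phase of finitely many iterations changes neither the order nor the price, so Theorem \ref{lower} applies to globalized methods as well.

Two questions remain open here. The perturbations $f^G$ do not preserve a potential or zero-sum structure, so Theorem \ref{lower} does not determine the price within those classes, where the players share their mixed Hessians from the start. We have also treated only two players. With three or more, different opponents may be known with different precisions, and we expect weighted degrees to replace $|\gamma|$ in \eqref{defP}.

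\end{document}
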